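\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tilt}{{\rm tilt}(x^*)}
\newcommand{\sd}{{\rm sd}}
\newcommand{\Blk}{{\rm BlkDiag}}

\title{Tilt stability of semidefinite programs with a unique multiplier: a sharp threshold for point-based characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far point-based characterizations of tilt stability extend beyond constraint nondegeneracy for semidefinite programs with a unique Lagrange multiplier. The answer depends on the singularity degree of the system that defines the multiplier. If this degree is at most one, tilt stability is equivalent to the strong second-order sufficient condition, without any convexity. At degree two there is no point-based characterization of any order: among convex programs whose constraints share one Taylor series, the directions on which the Hessian has to be tested can form an arbitrary closed symmetric cone. For linear semidefinite programs with a unique multiplier, we show that tilt stability is strictly weaker than dual nondegeneracy, that the gap first appears for matrices of order four, and that recognizing tilt stability is hard for the universal theory of the reals. On the other hand, tilt stability of both the primal and the dual is equivalent to strong regularity. The results rest on a criterion in terms of logarithmic barrier Hessians. Under Robinson's condition, it is necessary and sufficient for all convex programs and for all programs with a unique multiplier, and for the latter it gives the exact modulus.
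\end{abstract}

\section{Introduction}\label{sec1}

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if it stays locally unique and moves in a Lipschitzian way when a small linear term is added to the objective function. The property is equivalent to uniform quadratic growth \cite{DL13,MN15}. For constrained problems, a main goal has been to find \emph{point-based} characterizations, by which we mean conditions on the derivatives of the data at the minimizer alone.

For nonlinear programs with linearly independent active gradients, the characterization is the strong second-order sufficient condition (SSOSC) \cite{MR12}. Weaker constraint qualifications were treated in \cite{MN15,GM15,CHN18}. Gfrerer and Mordukhovich \cite{GM15} also found a limit to this line of research. They gave two nonlinear programs that satisfy the Mangasarian--Fromovitz condition and agree to second order at a minimizer, which is tilt-stable for only one of them. Their example relies on the presence of several multipliers.

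Less is known for non-polyhedral cones. Under constraint nondegeneracy, tilt stability of a nonlinear semidefinite program (SDP) is equivalent to the SSOSC of Sun \cite{Sun06}; see \cite{MNR15}. Wang et al.\ \cite{WDZZ} point out that the relation is unclear without nondegeneracy. Benko et al.\ \cite{BGM19} removed that assumption for a single second-order cone. The matrix problems of \cite{Nghia24,DSW25} are automatically nondegenerate, and Mordukhovich et al.\ \cite{MTW25} treat composite problems under metric subregularity together with further assumptions. Zheng and Ding \cite{ZD26} study the stability of multipliers at a minimizer that is assumed to be tilt-stable.

We consider the nonlinear SDP
\begin{equation}\label{P}
\min_{x\in\X}\big\{\varphi(x)\ \ {\rm s.t.}\ \ g(x)\in\Sym^n_+\big\},
\end{equation}
where $\X$ is a Euclidean space, $\Sym^n_+$ is the cone of positive semidefinite matrices in the space $\Sym^n$ of symmetric matrices, and $\varphi$ and $g$ are twice continuously differentiable. Linear equations are covered by restricting the problem to their solution set. We call \eqref{P} \emph{convex} if $\varphi$ is convex near the solution and $g$ is $\Sym^n_-$-convex, i.e., $D^2g(x)(w,w)\preceq0$ for all $x$ and $w$.

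Our starting point is the work of Liu, Pan and Bi \cite{LPB24} on the convex case. They obtain one sufficient condition from a multiplier of minimum rank, and a sharper one when the matrix multiplier is unique. For affine $g$ the latter is the SSOSC, and they prove its necessity under additional hypotheses that imply nondegeneracy (see Remark \ref{rem-LPB}). They describe tilt stability of a linear SDP with a unique multiplier as weaker than dual nondegeneracy, but no example separating the two is given. This leaves a basic question. \emph{Once the multiplier is unique, does the SSOSC, or any other point-based condition, characterize tilt stability?}

We answer this question in terms of the singularity degree $\sd$ of the multiplier system. If $\sd\le1$, the SSOSC is necessary and sufficient and gives the exact modulus, for arbitrary nonconvex data (Theorem \ref{thm-one}). If $\sd=2$, even the whole Taylor series of a convex program need not determine tilt stability, and every closed symmetric cone occurs as the set of test directions (Theorem \ref{thm-two}). Thus semidefinite programming has an obstruction to point-based criteria that is unrelated to the multiplicity of multipliers. For linear SDPs, Theorem \ref{thm-lin} gives a tilt-stable problem of the smallest possible order whose unique dual solution is degenerate, and Theorem \ref{thm-hard} shows that no efficient test can replace dual nondegeneracy unless ${\rm P}={\rm NP}$. Theorem \ref{thm-pd} shows that the gap disappears when the dual is tilt-stable too.

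These results are derived from a characterization of tilt stability by the Hessians of the logarithmic barrier, established in Sections \ref{sec3.1} and \ref{sec3.2}. It is necessary and sufficient for the entire class of \cite{LPB24}, with no restriction on the multipliers. Barrier Hessians have been analyzed before under regularity conditions, e.g., in \cite{AHO98,WO02}, but we know of no earlier converse of this kind.

\section{Notation and preliminaries}\label{sec2}

Matrices carry the trace inner product and the Frobenius norm. We write $X^\dagger$ for the pseudo-inverse of $X$, $W_{\alpha\gamma}$ for the submatrix of $W$ with rows in $\alpha$ and columns in $\gamma$, and $\mathbb{B}(x,\delta)$ for a closed ball. Blocks with an empty index set are omitted. We use $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$. The index of a sequence is often suppressed, and then $O(\cdot)$ and $o(\cdot)$ refer to that sequence. Our multipliers are positive semidefinite, which is opposite to the sign in \cite{LPB24}.

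\subsection{Tilt stability and multipliers}\label{sec2.1}

Let $\Phi$ equal $\varphi$ on the feasible set of \eqref{P} and $\infty$ elsewhere, and let $L(x,S):=\varphi(x)-\langle S,g(x)\rangle$. Throughout, $x^*$ is a local optimal solution, $X^*:=g(x^*)$, and Robinson's condition holds: $X^*+g'(x^*)d_0\succ0$ for some $d_0\in\X$. Fix $\varepsilon_0,c_0>0$ such that $g(x)+g'(x)d_0\succeq c_0I$ on $\mathbb{B}(x^*,\varepsilon_0)$. At the feasible points of this ball, $\Phi$ is strongly amenable, hence prox-regular and subdifferentially continuous \cite[Proposition 13.32]{RW98}, and
\begin{equation}\label{subdiff}
\partial\Phi(x)=\big\{\nabla_xL(x,S)\ |\ S\succeq0,\ \langle S,g(x)\rangle=0\big\}.
\end{equation}
Moreover, for every $x$ in the ball and every $S\succeq0$,
\begin{equation}\label{bound}
c_0\,{\rm tr}\,S\le\langle S,g(x)\rangle+\langle\nabla\varphi(x)-\nabla_xL(x,S),d_0\rangle .
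\end{equation}
The multiplier set $\M:=\{S\succeq0\,|\,\nabla_xL(x^*,S)=0,\ \langle S,X^*\rangle=0\}$ is nonempty and compact. Robinson's condition need not be checked when $\M$ is a singleton. Indeed, if it fails, separation gives a nonzero $H\succeq0$ orthogonal to $X^*$ and to the image of $g'(x^*)$, and $H$ can be added to any multiplier.

\begin{definition}
{\rm(see \cite{PR98})} The point $x^*$ is tilt-stable if, for some $\delta>0$, the mapping
\[
v\mapsto\mathop{\arg\min}_{x\in\mathbb{B}(x^*,\delta)}\{\Phi(x)-\langle v,x\rangle\}
\]
is single-valued and Lipschitz continuous near $0$, with value $x^*$ at $0$. The infimum of the Lipschitz constants obtained in this way is denoted by $\tilt$.
\end{definition}

\begin{lemma}\label{lem-growth}
{\rm(see \cite[Theorem 3.2]{MN15})} Let $x^*$ be tilt-stable and $\kappa>\tilt$. There are neighborhoods $\mathcal{U}$ of $x^*$ and $\mathcal{V}$ of $0$ such that for each $v\in\mathcal{V}$ exactly one $x_v\in\mathcal{U}$ satisfies $v\in\partial\Phi(x_v)$, and
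\begin{equation}\label{growth}
\Phi(x)\ge\Phi(x_v)+\langle v,x-x_v\rangle+\frac1{2\kappa}\|x-x_v\|^2\quad\forall x\in\mathcal{U}.
\end{equation}
In particular, $\|x_v-x^*\|\le\kappa\|v\|$.
\end{lemma}

\subsection{The logarithmic barrier}\label{sec2.2}

For $\mu>0$ let $\Phi_\mu(x):=\varphi(x)-\mu\log\det g(x)$ if $g(x)\succ0$, and $\Phi_\mu(x):=\infty$ otherwise. Put $\Phi_0:=\Phi$. With $S=\mu g(x)^{-1}$ we have $\nabla\Phi_\mu(x)=\nabla_xL(x,S)$, $\langle S,g(x)\rangle=n\mu$ and
\begin{equation}\label{hess}
\langle w,\nabla^2\Phi_\mu(x)w\rangle=\langle w,\nabla^2_{xx}L(x,S)w\rangle+\mu\big\|g(x)^{-1/2}(g'(x)w)g(x)^{-1/2}\big\|^2 .
\end{equation}
We call $\{(x^k,\mu_k)\}$ a \emph{barrier sequence} if $g(x^k)\succ0$, $x^k\to x^*$, $0<\mu_k\to0$ and $\nabla\Phi_{\mu_k}(x^k)\to0$. By \eqref{bound}, the matrices $\mu_kg(x^k)^{-1}$ are then bounded, and their cluster points belong to $\M$. Define
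\[
\theta^*:=\inf\Big\{\liminf_{k\to\infty}\lambda_{\min}\big(\nabla^2\Phi_{\mu_k}(x^k)\big)\ \Big|\ \{(x^k,\mu_k)\}\ \mbox{is a barrier sequence}\Big\}.
\]

\subsection{Singularity degree and the SSOSC}\label{sec2.3}

In the rest of Section \ref{sec2}, let $\M=\{S^*\}$. After an orthogonal change of basis, there is a partition $\alpha\cup\beta\cup\gamma$ of $\{1,\dots,n\}$ such that
\[
X^*=\Blk(X_\alpha,0_\beta,0_\gamma),\qquad S^*=\Blk(0_\alpha,0_\beta,\Lambda),\qquad X_\alpha\succ0,\quad\Lambda\succ0 .
\]
Writing $W=g'(x^*)w$, define $\mathcal{L}:=\{w\in\X\,|\,W_{\beta\gamma}=0,\ W_{\gamma\gamma}=0\}$ and
\[
q^*(w):=\langle w,\nabla^2_{xx}L(x^*,S^*)w\rangle,\qquad \omega_0(w):=2\langle S^*,W(X^*)^\dagger W\rangle=2\langle\Lambda,W_{\alpha\gamma}^\top X_\alpha^{-1}W_{\alpha\gamma}\rangle .
\]
The SSOSC \cite{Sun06} requires that $q^*(w)+\omega_0(w)>0$ for all $w\in\mathcal{L}\setminus\{0\}$.

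\begin{definition}\label{def-sd}
The singularity degree $\sd$ is the least $j\ge0$ for which there are $d_1,\dots,d_j\in\X$ and subspaces ${\rm Ker}\,X^*=\mathcal{E}_0\supset\cdots\supset\mathcal{E}_j={\rm Im}\,S^*$ such that, for each $i$, the quadratic form of $g'(x^*)d_i$ restricted to $\mathcal{E}_{i-1}$ is positive semidefinite with null space $\mathcal{E}_i$.
\end{definition}

This is Sturm's singularity degree \cite{Sturm00} of the system defining $\M$, posed on ${\rm Ker}\,X^*$; see \cite{Pataki26} for its connection with strict complementarity. It depends only on first-order data, and facial reduction \cite{BW81,Sturm00} gives $\sd\le|\beta|$. By definition,
\begin{equation}\label{sd1}
\sd\le1\quad\Longleftrightarrow\quad(g'(x^*)d)_{\beta\beta}\succ0\ \mbox{ for some }d\in\mathcal{L}.
\end{equation}
This holds if $|\beta|\le1$, and it follows from Robinson's condition if $\gamma=\emptyset$. It also follows from the strict Robinson condition, and hence from constraint nondegeneracy. Indeed, that condition provides $d$ such that $g'(x^*)d-\Blk(0,I_{|\beta|},0)$ is tangent to $\Sym^n_+$ at $X^*$ and orthogonal to $S^*$.

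\subsection{A singular Schur complement}\label{sec2.4}

Partition $g$ according to the index sets $\alpha\cup\beta$ and $\gamma$:
\[
g(x)=\begin{pmatrix}A(x)&C(x)\\ C(x)^\top&T(x)\end{pmatrix}.
\]
The usual reduction of an SDP \cite{BS00} inverts only the block $\alpha$. We invert all of $A$, which is singular at $x^*$ if $\beta\ne\emptyset$. At points where $A(x)\succ0$, put
\[
U:=A^{-1}C,\qquad V:=\begin{pmatrix}-U\\ I\end{pmatrix},\qquad\Sigma:=T-C^\top A^{-1}C=V^\top gV,
\]
\[
R(x,w):=C'(x)w-(A'(x)w)U(x),\qquad\Psi(x,w):=2\langle\Lambda,R(x,w)^\top A(x)^{-1}R(x,w)\rangle .
\]
Since $U'(x)w=A^{-1}R$, differentiation gives
\begin{equation}\label{dSigma}
\Sigma'(x)w=V^\top(g'(x)w)V,\qquad D^2\Sigma(x)(w,w)=V^\top D^2g(x)(w,w)V-2R^\top A^{-1}R .
\end{equation}
The mapping $T'(x^*)$ is onto. Otherwise some $H\ne0$ is orthogonal to its image, and $S^*+\tau\Blk(0,0,H)\in\M$ for small $\tau$.

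\begin{definition}
A sequence $(x^k,w^k)\to(x^*,w)$ is admissible for $w$ if
\[
A(x^k)\succ0,\qquad U(x^k)\to0,\qquad\Sigma(x^k)=0,\qquad\Sigma'(x^k)w^k=0 .
\]
The limiting curvature $\omega(w)\in[0,\infty]$ is the infimum of $\liminf_k\Psi(x^k,w^k)$ over these sequences.
\end{definition}

The function $\omega$ is even and positively homogeneous of degree two. A diagonal argument shows that it is lower semicontinuous and that the infimum is attained when it is finite. The next lemma produces admissible sequences.

\begin{lemma}\label{lem-corr}
Let $x^k\to x^*$ and $0<\rho_k\to0$ satisfy $A(x^k)\succ0$, $U(x^k)\to0$, $\Sigma(x^k)=O(\rho_k)$ and $\rho_kA(x^k)^{-1}\to0$. Then for large $k$ there is $\widehat x^k=x^k+O(\rho_k)$ such that $\Sigma(\widehat x^k)=0$ and, with $A=A(x^k)$,
\begin{equation}\label{corr}
A^{-1/2}A(\widehat x^k)A^{-1/2}\to I,\qquad A^{1/2}\big(U(\widehat x^k)-U(x^k)\big)=O\big(\rho_k\|A^{-1}\|^{1/2}\big).
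\end{equation}
Moreover, $U(\widehat x^k)\to0$, and the mappings $\Sigma'(\widehat x^k)$ have uniformly bounded right inverses.
\end{lemma}
\begin{proof}
Consider any $x'=x+O(\rho)$. Then $A(x')=A+O(\rho)$ and
\[
A(x')\big(U(x')-U(x)\big)=C(x')-A(x')U(x)=O(\rho).
\]
Hence \eqref{corr} holds with $x'$ in place of $\widehat x^k$, and $U(x')-U(x)=O(\rho\|A^{-1}\|)\to0$. By \eqref{dSigma}, $\Sigma'(x')\to T'(x^*)$, uniformly on balls of radius $O(\rho)$ around $x$. Let $\mathcal{J}$ be a right inverse of $T'(x^*)$. For large $k$, the mapping $H\mapsto H-\Sigma(x+\mathcal{J}H)$ has Lipschitz constant at most $1/2$ on the ball $\|H\|\le2\|\Sigma(x)\|$, so it maps this ball into itself. Its fixed point $H$ gives $\widehat x=x+\mathcal{J}H$. The last claim follows from $\Sigma'(\widehat x)\to T'(x^*)$.
\end{proof}

\section{Tilt stability of nonlinear SDPs}\label{sec3}

\subsection{Sufficient characterization of tilt stability}\label{sec3.1}

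The following result needs neither convexity nor a restriction on $\M$.

\begin{theorem}\label{thm-suff}
If $\theta^*>0$, then $x^*$ is tilt-stable and $\tilt\le1/\theta^*$.
\end{theorem}
\begin{proof}
Fix $\theta\in(0,\theta^*)$. Choose $\varepsilon\in(0,\varepsilon_0]$ such that $x^*$ minimizes $\Phi$ on $\mathbb{B}:=\mathbb{B}(x^*,\varepsilon)$ and
\begin{equation}\label{pd}
x\in\mathbb{B},\ \ g(x)\succ0,\ \ 0<\mu\le\varepsilon,\ \ \|\nabla\Phi_\mu(x)\|\le\varepsilon\quad\Longrightarrow\quad\nabla^2\Phi_\mu(x)\succeq\theta I .
\end{equation}
By \eqref{bound}, the matrices $S\succeq0$ with $\|\nabla_xL(x,S)\|\le\varepsilon$ and $\langle S,g(x)\rangle\le n\varepsilon$ for some $x\in\mathbb{B}$ form a bounded set. Choose $r>0$ such that $L(\cdot,S)+\frac r2\|\cdot\|^2$ is strongly convex on $\mathbb{B}$ for all these $S$. For $\mu\ge0$ and $\xi\in\X$, define the nonempty set
\[
P_\mu(\xi):=\mathop{\arg\min}_{x\in\mathbb{B}}\Big\{\Phi_\mu(x)+\frac r2\|x-\xi\|^2\Big\}.
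\]

\noindent{\bf Step 1: to establish two properties of $P_\mu$.} The first one is
\begin{equation}\label{prox1}
x\in\mathbb{B},\ \ 0\le\mu\le\varepsilon,\ \ v\in\partial\Phi_\mu(x),\ \ \|v\|\le\varepsilon\quad\Longrightarrow\quad P_\mu(x+v/r)=\{x\}.
\end{equation}
Write $v=\nabla_xL(x,S)$, with $S=\mu g(x)^{-1}$ if $\mu>0$ and with $S$ from \eqref{subdiff} if $\mu=0$. The convexity of $-\log\det$, respectively of $\Sym^n_+$, gives $\Phi_\mu(x')-\Phi_\mu(x)\ge L(x',S)-L(x,S)$ for all $x'$. Since $x$ is a stationary point of the strongly convex function $L(\cdot,S)+\frac r2\|\cdot-x-v/r\|^2$ on $\mathbb{B}$, we get \eqref{prox1}.

The second property is
\begin{equation}\label{prox2}
P_0(\xi)=\{x\}\subset{\rm int}\,\mathbb{B},\ \ \xi^k\to\xi,\ \ \mu_k\downarrow0,\ \ x^k\in P_{\mu_k}(\xi^k)\quad\Longrightarrow\quad x^k\to x .
\end{equation}
For small $\tau>0$, the point $x+\tau d_0$ lies in $\mathbb{B}$ and $g(x+\tau d_0)\succ0$. Compare the objective value at $x^k$ with the value at this point, use that $\det g$ is bounded on $\mathbb{B}$, and let first $k\to\infty$ and then $\tau\downarrow0$. It follows that every cluster point of $\{x^k\}$ belongs to $P_0(\xi)$.

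\medskip
\noindent{\bf Step 2: to show that $P_\mu$ is a contraction near $x^*$.} By \eqref{prox1}, $P_0(x^*)=\{x^*\}$. By \eqref{prox2}, there is an open ball $\mathcal{O}$ around $x^*$ such that, for all sufficiently small $\mu>0$ and all $\xi\in\mathcal{O}$, each $x\in P_\mu(\xi)$ lies in ${\rm int}\,\mathbb{B}$ and satisfies $r\|\xi-x\|<\varepsilon$. For such $x$ we have $\nabla\Phi_\mu(x)=r(\xi-x)$. The mapping $F(x'):=x'+r^{-1}\nabla\Phi_\mu(x')$ sends $x$ to $\xi$, and $F'(x)\succeq(1+\theta/r)I$ by \eqref{pd}. By \eqref{prox1}, $P_\mu$ coincides near $\xi$ with the local inverse of $F$. Hence $P_\mu$ is single-valued and differentiable on $\mathcal{O}$, and it has Lipschitz constant $r/(r+\theta)$ there.

\medskip
\noindent{\bf Step 3: to pass to the limit.} Let $(x_1,v_1)$ and $(x_2,v_2)$ be points of ${\rm gph}\,\partial\Phi$ close to $(x^*,0)$. Apply Step 2 to $\xi_i=x_i+v_i/r$ and let $\mu\downarrow0$. By \eqref{prox1} and \eqref{prox2},
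\begin{equation}\label{lip}
\|x_1-x_2\|\le\frac r{r+\theta}\Big(\|x_1-x_2\|+\frac1r\|v_1-v_2\|\Big),\quad\mbox{i.e.,}\quad\theta\|x_1-x_2\|\le\|v_1-v_2\| .
\end{equation}
Every minimizer of $\Phi$ on a small ball $\mathbb{B}(x^*,\delta)\subset{\rm int}\,\mathbb{B}$ also minimizes $\Phi$ on $\mathbb{B}$. It is therefore stationary, and equals $x^*$ by \eqref{lip}. By compactness, for small $v$ all minimizers $x$ of $\Phi-\langle v,\cdot\rangle$ on $\mathbb{B}(x^*,\delta)$ are interior points, so that $v\in\partial\Phi(x)$. Now \eqref{lip} gives tilt stability with constant $1/\theta$. Let $\theta\uparrow\theta^*$.
\end{proof}

\subsection{Necessary characterizations of tilt stability}\label{sec3.2}

We prove the converse of Theorem \ref{thm-suff} in two settings. The first is that of \cite{LPB24}, with an arbitrary multiplier set. Its proof adapts the Dikin ellipsoid argument of interior-point theory \cite{NN94}.

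\begin{theorem}\label{thm-convex}
Let problem \eqref{P} be convex. Then $x^*$ is tilt-stable if and only if $\theta^*>0$, and in that case
\[
\frac1{(4n+1)\theta^*}\le\tilt\le\frac1{\theta^*}.
\]
\end{theorem}
\begin{proof}
Convexity gives $\theta^*\ge0$. By Theorem \ref{thm-suff}, it suffices to prove that $(4n+1)\kappa\theta\ge1$ whenever $x^*$ is tilt-stable, $\kappa>\tilt$ and $\theta^*<\theta<\infty$. Take a barrier sequence $(x,\mu)$ and unit vectors $w$ with $\langle w,\nabla^2\Phi_\mu(x)w\rangle\le\theta$. Put $X=g(x)$, $W=g'(x)w$, $S=\mu X^{-1}$ and $\tau=\sqrt{\mu/(2\theta)}$. By \eqref{hess}, each of the three nonnegative numbers
\[
\langle w,\nabla^2\varphi(x)w\rangle,\qquad-\langle S,D^2g(x)(w,w)\rangle,\qquad\mu\|X^{-1/2}WX^{-1/2}\|^2
\]
is at most $\theta$. We have $g(x\pm\tau w)=X\pm\tau W+\frac{\tau^2}2D^2g(x)(w,w)+o(\mu)$ and $X^{-1}=O(1/\mu)$. Therefore
\[
X^{-1/2}g(x\pm\tau w)X^{-1/2}\succeq\big(1-\tfrac1{\sqrt2}-\tfrac14-o(1)\big)I\succ0,
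\]
so both points $x\pm\tau w$ are feasible.

Let $v=\nabla\Phi_\mu(x)$ and $\varphi_v=\varphi-\langle v,\cdot\rangle$. The function $L(\cdot,S)-\langle v,\cdot\rangle$ is convex near $x^*$ and stationary at $x$. Comparing its values at $x$ and $x_v$ gives $\varphi_v(x)-n\mu\le\varphi_v(x_v)$. Averaging \eqref{growth} over the two points $x\pm\tau w$ now yields
\[
\frac{\mu}{4\kappa\theta}=\frac{\tau^2}{2\kappa}\le\varphi_v(x)+\frac{\tau^2\theta}2+o(\mu)-\varphi_v(x_v)\le\Big(n+\frac14+o(1)\Big)\mu .
\]
This proves the required inequality.
\end{proof}

With a unique multiplier, convexity can be dropped and no constant is lost.

\begin{theorem}\label{thm-exact}
Let $\M=\{S^*\}$. The following assertions are equivalent:
\begin{itemize}
\item[(i)] $x^*$ is tilt-stable;
\item[(ii)] $\theta^*>0$;
\item[(iii)] $q^*(w)+\omega(w)>0$ for all $w\ne0$.
\end{itemize}
When they hold, $1/\tilt=\theta^*=\min_{\|w\|=1}\{q^*(w)+\omega(w)\}$.
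\end{theorem}
\begin{proof}
Denote the minimum by $\theta_\omega$. It is attained because $\omega$ is lower semicontinuous. By Theorem \ref{thm-suff}, the two steps below prove all claims.

\medskip
\noindent{\bf Step 1: to prove that $\theta_\omega\le\theta^*$.} Let $\theta^*<\theta<\infty$. Take a barrier sequence $(x,\mu)$ and unit vectors $w\to\overline w$ with $\langle w,\nabla^2\Phi_\mu(x)w\rangle\le\theta$. Since the multiplier is unique,
\[
S:=\mu g(x)^{-1}=\Blk(\mu A^{-1},0)+V(\mu\Sigma^{-1})V^\top\to S^* .
\]
The lower right, the off-diagonal and the upper left block give in turn
\begin{equation}\label{limits}
\mu\Sigma^{-1}\to\Lambda,\qquad U\to0,\qquad\eta:=(\mu\|A^{-1}\|)^{1/2}\to0 .
\end{equation}
Write $\dot A=A'(x)w$, $\dot\Sigma=\Sigma'(x)w$ and $R=R(x,w)$. Congruence by $\left(\begin{smallmatrix}I&-U\\0&I\end{smallmatrix}\right)$ takes $g(x)$ to $\Blk(A,\Sigma)$ and $g'(x)w$ to $\left(\begin{smallmatrix}\dot A&R\\R^\top&\dot\Sigma\end{smallmatrix}\right)$. Hence the last term of \eqref{hess} equals
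\begin{equation}\label{split}
\mu\|A^{-1/2}\dot AA^{-1/2}\|^2+2\langle\mu\Sigma^{-1},R^\top A^{-1}R\rangle+\mu\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2 .
\end{equation}
These terms are nonnegative and their sum is bounded. With \eqref{limits}, this gives
\begin{equation}\label{est}
A^{-1/2}\dot AA^{-1/2}=O(\mu^{-1/2}),\qquad A^{-1/2}R=O(1),\qquad\dot\Sigma=O(\mu^{1/2}).
\end{equation}
By \eqref{limits}, Lemma \ref{lem-corr} applies with $\rho=\mu$. It gives $\widehat x=x+O(\mu)$ with $\Sigma(\widehat x)=0$, and $E:=U(\widehat x)-U$ satisfies $A^{1/2}E=O(\eta\mu^{1/2})$. From \eqref{dSigma} and \eqref{est},
\[
\Sigma'(\widehat x)w=\dot\Sigma-E^\top R-R^\top E+E^\top\dot AE+O(\mu)=O(\mu^{1/2}).
\]
So there is $\widehat w=w+O(\mu^{1/2})$ with $\Sigma'(\widehat x)\widehat w=0$, and $(\widehat x,\widehat w)$ is admissible for $\overline w$. Moreover, $R(\widehat x,\widehat w)=R-\dot AE+O(\mu^{1/2})$, whence
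\[
A^{-1/2}R(\widehat x,\widehat w)=A^{-1/2}R+O(\eta).
\]
By \eqref{corr}, \eqref{limits} and \eqref{est}, $\Psi(\widehat x,\widehat w)$ thus differs from the middle term of \eqref{split} by $o(1)$. Dropping the other two terms and passing to the limit in \eqref{hess}, we get $q^*(\overline w)+\omega(\overline w)\le\theta$.

\medskip
\noindent{\bf Step 2: to prove that (i) implies $\theta_\omega\ge1/\tilt$.} Let $\kappa>\tilt$, and let $(x,w)$ be an admissible sequence for a unit vector $\overline w$. The point $x$ is feasible. The matrix $S:=V\Lambda V^\top\succeq0$ is orthogonal to $g(x)$ and tends to $S^*$. Thus $v:=\nabla_xL(x,S)\in\partial\Phi(x)$ tends to $0$, and eventually $x=x_v$. By \eqref{dSigma}, the function $\ell:=\varphi-\langle\Lambda,\Sigma\rangle$ satisfies
\[
\nabla\ell(x)=v,\qquad\langle w,\nabla^2\ell(x)w\rangle=\langle w,\nabla^2_{xx}L(x,S)w\rangle+\Psi(x,w).
\]
Since $\Sigma'(x)$ is eventually onto, the equation $\Sigma=0$ defines near $x$ a manifold of feasible points, on which $\ell=\Phi$. Apply \eqref{growth} along a curve in this manifold through $x$ with velocity $w$. Taylor's formula for $\ell$ gives $\langle w,\nabla^2\ell(x)w\rangle\ge\|w\|^2/\kappa$. Passing to the limit and then to the infimum over admissible sequences, we obtain $q^*(\overline w)+\omega(\overline w)\ge1/\kappa$.
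\end{proof}

\begin{remark}
Consider minimizing $t$ over the set $t\ge y^2$ in $\R^2$, for which the origin has tilt modulus $1/2$. For $g={\rm Diag}(t-y^2,t,\dots,t)$, the points $(t,y)=(n\mu,0)$ show that $\theta^*\le2/n$. So a factor of order $n$ is needed in Theorem \ref{thm-convex}. For $g={\rm Diag}(t-y^2,t+2y^2)$, the points $(2\mu,0)$ show that $\theta^*\le-1$. So the converse of Theorem \ref{thm-suff} fails if both convexity and uniqueness of the multiplier are dropped.
\end{remark}

\subsection{Point-based characterization at singularity degree at most one}\label{sec3.3}

\begin{theorem}\label{thm-one}
Let $\M=\{S^*\}$. Then $\omega\ge\omega_0$ on $\mathcal{L}$ and $\omega=\infty$ outside $\mathcal{L}$, so the SSOSC implies tilt stability. If $\sd\le1$, then $\omega=\omega_0$ on $\mathcal{L}$. In this case $x^*$ is tilt-stable if and only if the SSOSC holds, and then
\[
1/\tilt=\inf\big\{q^*(w)+\omega_0(w)\ |\ w\in\mathcal{L},\ \|w\|=1\big\}.
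\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm-exact}, only the claims about $\omega$ need proof. Let $W=g'(x^*)w$. Along a sequence admissible for $w$, we have $W_{\gamma\gamma}=\lim\Sigma'(x^k)w^k=0$ and $R(x^k,w^k)\to C'(x^*)w$. For each $\epsilon>0$, eventually $A(x^k)\preceq A(x^*)+\epsilon I$. Hence
\[
\liminf_{k\to\infty}\Psi(x^k,w^k)\ge2\big\langle\Lambda,\,W_{\alpha\gamma}^\top(X_\alpha+\epsilon I)^{-1}W_{\alpha\gamma}+\epsilon^{-1}W_{\beta\gamma}^\top W_{\beta\gamma}\big\rangle .
\]
Letting $\epsilon\downarrow0$ proves the first claim.

Now take $d$ from \eqref{sd1}, let $\tau\downarrow0$ along a sequence, and put $D_\tau=\Blk(I_{|\alpha|},\tau^{-1/2}I_{|\beta|})$. For any points $x=x^*+\tau d+O(\tau^2)$,
\[
D_\tau A(x)D_\tau=\Blk\big(X_\alpha,(g'(x^*)d)_{\beta\beta}\big)+O(\tau^{1/2}),\qquad D_\tau C(x)=\begin{pmatrix}O(\tau)\\O(\tau^{3/2})\end{pmatrix},
\]
and $T(x)=O(\tau^2)$. It follows that $A(x)\succ0$, $A(x)^{-1}=O(1/\tau)$, $U(x)=O(\tau)$ and $\Sigma(x)=O(\tau^2)$. By Lemma \ref{lem-corr} with $\rho=\tau^2$, there are points $\widehat x$ of this form with $\Sigma(\widehat x)=0$.

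For $w\in\mathcal{L}$ we have $\Sigma'(\widehat x)w=O(\tau)$, so some $\widehat w=w+O(\tau)$ satisfies $\Sigma'(\widehat x)\widehat w=0$. The sequence $(\widehat x,\widehat w)$ is admissible for $w$, and $R(\widehat x,\widehat w)=\binom{W_{\alpha\gamma}}{0}+O(\tau)$. Thus $D_\tau R(\widehat x,\widehat w)\to\binom{W_{\alpha\gamma}}{0}$, and $\Psi(\widehat x,\widehat w)\to\omega_0(w)$.
\end{proof}

\begin{remark}\label{rem-LPB}
After the linear equations of \cite{LPB24} are eliminated, the restriction on the multiplier set in \cite[Theorem 3.2]{LPB24} becomes $\M=\{S^*\}$. The necessity results there assume one of two conditions, (A) or (B). The first becomes constraint nondegeneracy, and the second, combined with Robinson's condition, forces $X^*\succ0$. Both imply $\sd\le1$. So Theorem \ref{thm-one} recovers the equivalence in \cite[Theorems 3.2 and 3.4]{LPB24}, without convexity, affinity of $g$, or the range and injectivity conditions. Under the strict Robinson condition, Sun \cite{Sun06} derived the SSOSC from a uniform growth property in which the constraints are perturbed as well. Here only the objective function is perturbed.
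\end{remark}

\subsection{Nonexistence of point-based characterizations at singularity degree two}\label{sec3.4}

We now construct constraints for which $\omega$ exceeds $\omega_0$. Let $N\!:\R^p\to\R^l$ and $Q\!:\R^p\to\R^{l\times m}$ be linear mappings, with $Q$ injective. For $t,s,y\in\R$, $z\in\R^p$ and $c\in\R^m$, define the matrix of order $n=l+m+2$
\begin{equation}\label{G}
G(t,s,y,z,c):=\begin{pmatrix}
y&(Nz)^\top&0&s\\
Nz&\sigma I_l&Q(z)&0\\
0&Q(z)^\top&\sigma I_m&c\\
s&0&c^\top&t-y^2
\end{pmatrix},\qquad\sigma:=s-y^2 .
\end{equation}
We use it in two ways:
\begin{itemize}
\item[(a)] $x=(t,s,y,z,c)$ and $g=G$;
\item[(b)] $x=(t,s,y,z)$ and $g(x)=G(t,s,y,z,\Delta(y))$, where $\Delta\!:\R\to\R^m$ is smooth, $\Delta(0)=\Delta'(0)=0$ and $\|\Delta''\|\le1$.
\end{itemize}
In both cases $g$ is $\Sym^n_-$-convex. Components of a direction $w$ are marked by dots. For $h\in\R^p$, let $w_h$ be the direction with $\dot z=h$ and all other components zero.

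The mechanism is as follows. At nearby boundary points, the kernel of $g$ is rotated by an angle of order at least $\sqrt\sigma$. This angle tends to zero, but in the curvature its square is divided by an eigenvalue of order at most $\sigma$, so its contribution survives in the limit.

\begin{lemma}\label{lem-G}
In case (a) or (b), let $\varphi$ be convex with $\varphi'(0)x=t$. Then $x^*=0$ is optimal, the multiplier is unique and has rank one, and $\sd=2$. Moreover:
\begin{itemize}
\item[(i)] The origin fails to be tilt-stable if and only if $\nabla^2\varphi(0)w_h=0$ and $\omega(w_h)=0$ for some $h\ne0$.
\item[(ii)] If $\omega(w_h)=0$, there is $(\overline u_1,\overline u_2,\overline u_3)\in\R_+\times\R^l\times\R^m$ with
\begin{equation}\label{kernel}
(\overline u_1,\overline u_3)\ne0\quad\mbox{and}\quad\overline u_1Nh+Q(h)\overline u_3=0 .
\end{equation}
In case (b) it also satisfies $Q(h)^\top\overline u_2=0$, and if $\overline u_2=0$, then $\overline u_3$ is a limit of positive multiples of values of $\Delta$.
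\item[(iii)] Let $y_k,\sigma_k>0$ tend to zero, let $h^k\to h$, and let $c^k\in\R^m$, with $c^k=\Delta(y_k)$ in case (b). Suppose that $u_1^k:=(\sigma_k+y_k^2)/y_k$ and $u_3^k:=c^k/\sigma_k$ tend to zero and that $u_1^kNh^k+Q(h^k)u_3^k=0$. Then $\omega(w_h)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $g(0)=0$. Partition a multiplier $S$ as in \eqref{G}. Stationarity in $t$, $y$ and $s$ reads
\[
S_{44}=1,\qquad S_{11}=0,\qquad 2S_{14}+{\rm tr}\,S_{22}+{\rm tr}\,S_{33}=0 .
\]
As $S\succeq0$, this forces $S={\rm Diag}(0,\dots,0,1)$, which satisfies the remaining equations too. Convexity gives optimality. The subspace $\mathcal{L}$ is given by $\dot t=\dot s=0$, together with $\dot c=0$ in case (a). Hence \eqref{sd1} fails. The unit vectors of the $y$-axis and the $s$-axis serve as $d_1$ and $d_2$ in Definition \ref{def-sd}, so $\sd=2$.

\medskip
\noindent{\bf(i)} Here $q^*(w)=\langle w,\nabla^2\varphi(0)w\rangle+2\dot y^2$, and $\omega=\infty$ outside $\mathcal{L}$. Apply Theorem \ref{thm-exact}.

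\medskip
\noindent{\bf(ii)} Take a sequence admissible for $w_h$ with $\Psi\to0$. Since $|\gamma|=1$, the matrix $U$ is a vector $u=(u_1,u_2,u_3)\to0$, and $Au=C$ reads
\begin{equation}\label{Au}
yu_1+\langle Nz,u_2\rangle=s,\qquad u_1Nz+\sigma u_2+Q(z)u_3=0,\qquad Q(z)^\top u_2+\sigma u_3=c .
\end{equation}
From $A\succ0$ we get $y>0$ and $0<\sigma<s$, and the spectral norm of $Q(z)$ is less than $\sigma$. As $Q$ is injective, $z=O(\sigma)$. The first equation of \eqref{Au} then gives $yu_1=(1+o(1))s$. Since $y<\sqrt s$, eventually
\begin{equation}\label{key}
\max\{y,\sqrt\sigma\}\le\sqrt s\le2u_1 .
\end{equation}
Pass to a subsequence with $u/\|u\|\to\overline u$, so that $\overline u_1\ge0$. The second equation of \eqref{Au} gives $u_2=O(\|(u_1,u_3)\|)$, and hence $(\overline u_1,\overline u_3)\ne0$.

For each coordinate $i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
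R_i^2\le A_{ii}\,R^\top A^{-1}R .
\end{equation}
So the second and third blocks of $R$ are $o(\sqrt\sigma)$, and by \eqref{key} they are $o(\|u\|)$. With $\dot\sigma=\dot s-2y\dot y$, this means
\[
u_1N\dot z+\dot\sigma u_2+Q(\dot z)u_3=o(\|u\|),\qquad Q(\dot z)^\top u_2+\dot\sigma u_3-\dot c=o(\|u\|).
\]
Since $\dot z\to h$ and $\dot\sigma\to0$, the first relation yields \eqref{kernel}. In case (b) we have $\dot c=\Delta'(y)\dot y=o(y)=o(\|u\|)$, so the second one yields $Q(h)^\top\overline u_2=0$. If $\overline u_2=0$, the third equation of \eqref{Au} shows that $\Delta(y)/(\sigma\|u\|)\to\overline u_3$.

\medskip
\noindent{\bf(iii)} Take $z=0$, $s=\sigma+y^2$ and $t=y^2+su_1+\langle c,u_3\rangle$. At these points $A\succ0$, $U=(u_1,0,u_3)\to0$ and $\Sigma=0$. For the direction $w_{h^k}$, the hypothesis gives $R=0$, and $\Sigma'(x)w_{h^k}=-U^\top R=0$. We have found an admissible sequence on which $\Psi=0$.
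\end{proof}

\begin{theorem}\label{thm-two}
Let $p\ge1$, $\X=\R^3\times\R^p$ and $n=p^2+p+2$. For every nonempty closed cone $Z=-Z\subset\R^p$, not necessarily convex, there is an $\Sym^n_-$-convex $C^\infty$ mapping $g_Z\!:\X\to\Sym^n$ with the following properties.
\begin{itemize}
\item[(i)] The Taylor series of $g_Z$ at the origin is a quadratic polynomial that does not depend on $Z$.
\item[(ii)] For every convex $C^2$ function $\varphi$ with $\varphi'(0)x=t$, the origin solves \eqref{P} with $g=g_Z$, the multiplier is unique, and $\sd=2$. The origin is tilt-stable if and only if
\[
{\rm Ker}\,\nabla^2\varphi(0)\cap(\{0\}\times Z)=\{0\}.
\]
\end{itemize}
In particular, no condition on the derivatives of the data at $x^*$, of whatever orders, characterizes tilt stability for convex SDPs with a unique multiplier and $\sd=2$.
\end{theorem}
\begin{proof}
We use case (b) with $l=p$, $N=I$ and $\R^m$ identified with $\R^{p\times p}$. Put $Q(z)Y:=Yz$ for $Y\in\R^{p\times p}$, so that $Q(z)^\top u=uz^\top$ for $u\in\R^p$.

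\medskip
\noindent{\bf Step 1: to construct $\Delta$.} If $Z=\{0\}$, take $\Delta=0$. Otherwise choose unit vectors $e_1,e_2,\ldots\in Z$ such that every unit vector of $Z$ is a cluster point of this sequence. Let $y_j=2^{-j}$. Choose smooth functions $\chi_j\ge0$, supported in the disjoint intervals $[\frac34y_j,\frac54y_j]$, such that $\chi_j(y_j)>0$ and all derivatives of $\chi_j$ of orders $0,\dots,j+1$ are bounded by $y_j^3/\sqrt p$. Put
\[
\Delta(y):=\sum_{j\ge1}\chi_j(y)\,(I-2e_je_j^\top).
\]
This series and all its derivatives converge uniformly. Thus $\Delta$ is smooth, $\|\Delta''\|\le1$, and $\Delta$ vanishes at $0$ with all its derivatives. Let $g_Z$ be the resulting mapping. Then (i) holds. By Lemma \ref{lem-G}(i), assertion (ii) follows once we show that $\omega(w_h)=0$ exactly when $h\in Z$, for unit vectors $h$.

\medskip
\noindent{\bf Step 2: to prove that $\omega(w_h)=0$ implies $h\in Z$.} Take $\overline u$ from Lemma \ref{lem-G}(ii). From $\overline u_2h^\top=0$ we get $\overline u_2=0$. Equation \eqref{kernel} reads $\overline u_1h+\overline u_3h=0$, and $(\overline u_1,\overline u_3)\ne0$ forces $\overline u_3\ne0$. Hence $Z\ne\{0\}$, and as $Z$ is closed, $\overline u_3=\lambda(I-2ee^\top)$ for some $\lambda>0$ and some unit vector $e\in Z$. Therefore $(\overline u_1+\lambda)h=2\lambda\langle e,h\rangle e$. Since $\overline u_1+\lambda>0$, we get $h=\pm e\in Z$.

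\medskip
\noindent{\bf Step 3: to prove that $h\in Z$ implies $\omega(w_h)=0$.} Let $\sigma_j>0$ solve $\sigma_j(\sigma_j+y_j^2)=y_j\chi_j(y_j)$. The right side is at most $y_j^4$, so $\sigma_j\le y_j^2$. In the notation of Lemma \ref{lem-G}(iii), $u_1^j\le2y_j$ and $u_3^j=u_1^j(I-2e_je_j^\top)$. Hence $u_1^je_j+u_3^je_j=0$. Apply that lemma along a subsequence with $e_j\to h$.

\medskip
For the last assertion, take $\varphi=t$. The origin is tilt-stable for $Z=\{0\}$ but not for $Z=\R^p$, and the two problems have the same Taylor series.
\end{proof}

\begin{remark}
The idea of changing tilt stability by a higher-order perturbation of the constraints comes from \cite{GM15}, where several multipliers are present. In Theorem \ref{thm-two} the multiplier is unique, and the perturbation changes the direction from which nearby multipliers approach it. For polyhedral systems one facial reduction step always suffices, so the case $\sd=2$ has no counterpart in nonlinear programming. The theorem also shows that the passage to nearby points in the definitions of $\theta^*$ and $\omega$ cannot be avoided.
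\end{remark}

\subsection{Application to linear SDPs}\label{sec3.5}

Given a linear mapping $\B\!:\X\to\Sym^n$, a matrix $B\in\Sym^n$ and a vector $a\in\X$, consider the pair
\begin{equation}\label{LP}
\min_{x\in\X}\big\{\langle a,x\rangle\ \ {\rm s.t.}\ \ \B x-B\in\Sym^n_+\big\},
\end{equation}
\begin{equation}\label{LD}
\max_{S\in\Sym^n}\big\{\langle B,S\rangle\ \ {\rm s.t.}\ \ \B^*S=a,\ S\in\Sym^n_+\big\}.
\end{equation}
Here $\M$ is the solution set of \eqref{LD}. A barrier sequence consists of points on the central paths of costs tending to $a$, and $\nabla^2\Phi_\mu$ is the Schur complement matrix that an interior-point method factors at such a point. So Theorem \ref{thm-convex} says that $x^*$ is tilt-stable exactly when the inverses of these matrices stay bounded.

For a KKT pair $(x^*,S^*)$, dual and primal nondegeneracy are respectively the implications
\begin{equation}\label{nondeg}
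(\B w)S^*=0\ \Longrightarrow\ w=0\qquad\mbox{and}\qquad H\in\Sym^n,\ \B^*H=0,\ HX^*=0\ \Longrightarrow\ H=0 .
\end{equation}
Since $q^*=0$, dual nondegeneracy is the same as the SSOSC; see also \cite{CS08}.

\begin{theorem}\label{thm-lin}
Let $x^*$ solve \eqref{LP} and let $\M=\{S^*\}$. If $\sd\le1$ or $n\le3$, then $x^*$ is tilt-stable if and only if dual nondegeneracy holds. This equivalence fails for $n=4$: the origin is a tilt-stable solution of
\begin{equation}\label{ex}
\min_{t,s,y,z}\ t\quad{\rm s.t.}\quad\begin{pmatrix}1&0&y&y\\0&y&z&s\\y&z&s&0\\y&s&0&t\end{pmatrix}\in\Sym^4_+,
\end{equation}
whose dual solution is unique and degenerate.
\end{theorem}
\begin{proof}
Theorem \ref{thm-one} gives sufficiency in general, and necessity if $\sd\le1$. Let $n\le3$ and $\sd\ge2$. Then $|\beta|\ge2$ and $\gamma\ne\emptyset$, so $X^*=0$. The vector $d_1$ of Definition \ref{def-sd} satisfies $0\ne\B d_1\succeq0$ and $\langle a,d_1\rangle=\langle S^*,\B d_1\rangle=0$. Thus the ray $x^*+\R_+d_1$ is optimal, and $x^*$ is not tilt-stable. This proves the first assertion.

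Taking a Schur complement, we see that \eqref{ex} has the same feasible set as the constraint
\[
g(x):=\begin{pmatrix}y&z&s\\z&s-y^2&-y^2\\s&-y^2&t-y^2\end{pmatrix}\in\Sym^3_+ .
\]
The origin is optimal because $t\ge y^2$. The multiplier equations for $g$ are $S_{33}=1$, $S_{11}=S_{12}=0$ and $2S_{13}+S_{22}=0$, so ${\rm Diag}(0,0,1)$ is the only multiplier. The same equations show that ${\rm Diag}(0,0,0,1)$ is the only dual solution of \eqref{ex}. The unit vector $e_z$ of the $z$-axis violates the first implication of \eqref{nondeg}.

We apply Theorem \ref{thm-exact} to $g$. Here $q^*(w)=2\dot y^2$ and $\mathcal{L}=\{\dot t=\dot s=0\}$, so it suffices to show that $\omega(e_z)>0$. Suppose that $\Psi\to0$ along a sequence admissible for $e_z$, scaled so that $\dot z=1$. Write $U=(u_1,u_2)$ and $\nu:=u_1+u_2^2$. From $A\succ0$ we have $0<y<\sqrt s$ and $z^2\le ys$. The first row of $AU=C$ gives
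\[
s=yu_1+zu_2\le yu_1+\tfrac12(s+yu_2^2).
\]
Hence $2u_1+u_2^2\ge s/y\ge\sqrt s$, that is, $2\nu\ge\sqrt s+u_2^2>0$. Consequently $y$, $\sqrt s$, $u_2^2$ and $u_1$ are all $O(\nu)$. The entries of $R$ are
\[
R_1=\dot s-\dot yu_1-u_2,\qquad R_2=-2y\dot y-u_1-(\dot s-2y\dot y)u_2,
\]
and \eqref{CS} gives $R_1=o(\sqrt y)=o(\sqrt\nu)$ and $R_2=o(\sqrt s)=o(\nu)$. Since $\dot y\to0$, we arrive at
\[
\nu=-R_2-u_2R_1-\dot y\,(2y-2yu_2+u_1u_2)=o(\nu),
\]
which is a contradiction.
\end{proof}

Dual nondegeneracy is a rank condition. We next show that the weaker property of tilt stability is much harder to recognize. Recall that $\exists\R$ is the class of decision problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals. The class $\forall\R$ of their complements contains coNP. We use the following result of Schaefer \cite{Schaefer13}: it is $\exists\R$-complete to decide whether finitely many integer polynomials of degree at most two have a common zero in the unit ball.

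\begin{theorem}\label{thm-hard}
Deciding whether a given solution of a linear SDP with rational data is tilt-stable is $\forall\R$-hard, and in particular coNP-hard. This holds even for instances in which the primal and dual solutions are unique and given, the dual solution has rank one, and $\sd=2$.
\end{theorem}
\begin{proof}
Let $f_1,\dots,f_j$ be polynomials of degree at most two in $\xi\in\R^{p-2}$. For $z=(z_1,\xi,\zeta)\in\R^p$, define the quadratic forms
\[
\pi_0(z):=z_1^2-\|\xi\|^2-\zeta^2,\qquad\pi_i(z):=z_1^2f_i(\xi/z_1)\quad(1\le i\le j).
\]
They have a nonzero common zero if and only if the $f_i$ have a common zero in the unit ball. Every nonzero common zero has $z_1\ne0$. Let $b(z,u)\in\R^l$ list the $2\times2$ minors of the matrix $(z\ \ u)\in\R^{p\times2}$ and the values at $(z,u)$ of the symmetric bilinear forms of $\pi_0,\dots,\pi_j$. For nonzero $z$ and $u$,
\begin{equation}\label{bil}
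b(z,u)=0\quad\Longleftrightarrow\quad u\in\R z\ \mbox{ and }\ \pi_0(z)=\cdots=\pi_j(z)=0 .
\end{equation}
Put $m=p-1$, and define $N$ and $Q$ by $b(z,(u_1,u_3))=u_1Nz+Q(z)u_3$ for $(u_1,u_3)\in\R\times\R^m$. By \eqref{bil}, $Q(z)u_3\ne0$ whenever $z\ne0$ and $u_3\ne0$, so $Q$ is injective.

Consider case (a) of Lemma \ref{lem-G} with $\varphi=t$. If the origin is not tilt-stable, parts (i) and (ii) of the lemma and \eqref{bil} give a nonzero common zero of the $\pi_i$. Conversely, let $h=(1,h')$ be such a zero. Take $y\downarrow0$, $\sigma=y^2$ and $c=2y^3h'$ in part (iii). Then $(u_1,u_3)=2yh$, so $\omega(w_h)=0$ and the origin is not tilt-stable.

It remains to make the constraint affine. With $J={\rm Diag}(0,1,\dots,1)$, the matrix $G(x)+y^2J$ is linear in $x$, and $G(x)\succeq0$ is equivalent to
\[
\begin{pmatrix}I&yJ\\yJ&G(x)+y^2J\end{pmatrix}\succeq0 .
\]
This inequality has polynomial size. It has the same feasible set as $G$, and the same multiplier system at the origin. Finally, a feasible point with $t=0$ has successively $y=0$, $(s,c)=0$, $\sigma=0$ and $Q(z)=0$. So the primal solution is unique.
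\end{proof}

The last result shows that these phenomena disappear if the dual is tilt-stable as well. Lipschitzian behavior of $x$ in $a$ for fixed $B$, together with that of $S$ in $B$ for fixed $a$, already implies Lipschitzian behavior of $(x,S)$ in $(a,B)$.

\begin{theorem}\label{thm-pd}
For a KKT pair $(x^*,S^*)$ of \eqref{LP}--\eqref{LD}, the following assertions are equivalent:
\begin{itemize}
\item[(i)] $x^*$ is tilt-stable for \eqref{LP}, and $S^*$ is tilt-stable for \eqref{LD} written as a minimization problem;
\item[(ii)] primal and dual nondegeneracy hold;
\item[(iii)] $(x^*,S^*)$ is a strongly regular solution of the KKT system.
\end{itemize}
\end{theorem}
\begin{proof}
The equivalence of (ii) and (iii) is the theorem of Chan and Sun \cite{CS08}. Under (i) or (ii), $\B$ is injective. The two problems can then be written in the symmetric form
\[
\min_{D\in{\rm Im}\,\B}\{\langle S^*,D\rangle\ \ {\rm s.t.}\ \ X^*+D\succeq0\},\qquad\min_{H\in{\rm Ker}\,\B^*}\{\langle X^*,H\rangle\ \ {\rm s.t.}\ \ S^*+H\succeq0\}.
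\]
Both are instances of \eqref{P}, and the multipliers of each correspond to the solutions of the other. Under (i) the solutions are unique by convexity, and under (ii) they are unique by \eqref{nondeg}. So both multipliers are unique, and Theorem \ref{thm-one} shows that (ii) implies (i).

Assume (i). By Theorem \ref{thm-one} and symmetry, it suffices to prove $\sd\le1$ for the primal problem. Let $\mathcal{D}:=\{D\in\Sym^n\,|\,D_{\beta\gamma}=0,\ D_{\gamma\gamma}=0\}$. If \eqref{sd1} fails, separation gives a nonzero $Y\succeq0$ of order $|\beta|$ with
\[
\Blk(0,Y,0)\in({\rm Im}\,\B\cap\mathcal{D})^\perp={\rm Ker}\,\B^*+\mathcal{D}^\perp .
\]
Hence there is $H\in{\rm Ker}\,\B^*$ with $H_{\beta\beta}=Y$ whose rows and columns in $\alpha$ vanish. This $H\ne0$ is tangent to $\Sym^n_+$ at $S^*$ and satisfies $X^*H=0$, so it is a critical direction of the dual problem. By \cite[Proposition 3.1(iv)]{LPB24}, which rests on \cite{MMS21}, the second subderivative of the extended-valued dual objective in a critical direction $H$ is the maximum of $2\langle X,H(S^*)^\dagger H\rangle$ over its multipliers $X$. The only multiplier is $X^*$, so this value is zero. This contradicts the quadratic growth \eqref{growth} of the dual problem at $v=0$.
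\end{proof}

\section{Conclusion}\label{sec4}

Under Robinson's condition, we characterized tilt stability by barrier Hessians for all convex SDPs and for all SDPs with a unique multiplier. In the second class, the SSOSC is an exact point-based test when the singularity degree is at most one, and no point-based test exists at degree two. For linear SDPs with a unique multiplier, tilt stability is strictly weaker than dual nondegeneracy and is hard to recognize, whereas tilt stability of both members of a dual pair is strong regularity. The threshold is sharp as a statement about classes of problems. We do not claim that the SSOSC fails to be necessary for every individual constraint system of higher degree. By Theorem \ref{thm-exact}, it remains necessary whenever $\omega=\omega_0$ on $\mathcal{L}$, and finding further structured systems with this property is a natural next step.

\end{document}
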